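\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\EH}{\mathbb E_{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Limits of quantum generative models beyond polynomial losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum generative models are often built on circuits that are believed to be hard to sample classically. Herbst, Brandi\'c and P\'erez-Salinas showed that their losses concentrate exponentially if the output probabilities are modeled as normalized independent variables. This model requires exponentially many random parameters. In this work, we remove the assumption for all-to-all IQP circuits with uniform angles and for random brickwork circuits of depth $O(n^2)$. We prove that the joint law of any $cn$ output amplitudes, for a constant $c>0$, is exponentially close in total variation to that of a Haar-random state. It follows that the total variation, Hellinger and Jensen--Shannon losses have exponentially small variance for every target. For brickwork circuits the variance is $O(2^{-n})$, as in the idealized model. The log-likelihood concentrates exponentially if and only if the collision probability of the target is exponentially small. Finally, when the target comes from one of these circuits, exponentially many loss evaluations are needed to improve on the uniform distribution.
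\end{abstract}
\maketitle

\section{Introduction}

Measuring a quantum circuit produces samples from a distribution that may be out of reach for classical computers. Instantaneous quantum polynomial (IQP) circuits~\cite{BMS} and random quantum circuits~\cite{Boixo} are leading examples. This makes them natural candidates for generative quantum machine learning (QML)~\cite{Recio}, provided that they can be trained. Training needs a loss that varies appreciably between instances of the model, and barren plateaus show how easily this can fail~\cite{McClean}.

Herbst, Brandi\'c and P\'erez-Salinas~\cite{HBP} argued that the randomness behind sampling hardness also flattens the loss. Their main result concerns \emph{pseudo-independent} distributions, obtained by normalizing $2^n$ independent variables. The squared distance and the maximum mean discrepancy (MMD) between two such distributions are exponentially small, and their total variation distance (TVD) has variance $O(2^{-n})$. As those authors note, IQP circuits with two-body gates are not pseudo-independent, and they study that case numerically.

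For a low-degree polynomial loss such as the MMD, a few moments of the circuit can replace the assumption. This has been done for IQP circuits~\cite{Shen,Lerch}. Ref.~\cite{Shen} also finds sparse circuits that anticoncentrate and have no barren plateau, so anticoncentration alone is not a sufficient hypothesis. Losses such as the TVD or the log-likelihood are harder, because they depend on the whole law of the output probabilities. For brickwork circuits of polynomial depth, Refs.~\cite{SHJ,Hung} determine the law of one probability to inverse-polynomial accuracy. To transfer the conclusion of Ref.~\cite{HBP}, one needs joint laws to exponential accuracy.

In this work, we obtain such joint laws for all-to-all IQP circuits and for brickwork circuits of depth $O(n^2)$. On any set of $cn$ bitstrings, their outputs are exponentially close to a pseudo-independent distribution. We then prove a concentration theorem for losses that are sums over bitstrings. It needs a mild growth condition, no smoothness, and no assumption that the target is random. The proof has two parts. First, invariance under single-qubit $X$ rotations turns matching moments into closeness in total variation, at an exponential rate. Second, two-body IQP circuits match the required moments up to an order linear in $n$.

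Section~\ref{sec:background} reviews the setting and earlier results. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:tight} examines their tightness. Section~\ref{sec:qml} turns to training, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Generative models and pseudo-independence}

Let $N=2^n$. A random circuit $U$ defines rescaled amplitudes and output probabilities
\begin{equation}
\Psi_x=\sqrt N\,e^{i\alpha}\langle x|U|0\rangle,\qquad p(x)=|\Psi_x|^2/N,\qquad x\in\{0,1\}^n .
\end{equation}
Here $\alpha$ is an independent uniform phase, which has no effect on $p$. We write $\TV(p,q)=\frac12\sum_x|p(x)-q(x)|$, and use the same symbol for the total variation distance between laws of random vectors. The Euclidean norm is $|\cdot|$, and inner products are antilinear in the first argument. The letters $C,c$ denote positive absolute constants that may change between occurrences.

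A pseudo-independent distribution has the form $p(x)=Y_x/\sum_{x'}Y_{x'}$ with i.i.d.\ nonnegative $Y_x$~\cite{HBP}. Exponential variables $Y_x$ give the output distribution of a Haar-random state, which is the case that Ref.~\cite{HBP} associates with IQP and random circuits. We mark this reference ensemble with the subscript $H$. Its moments are
\begin{equation}\label{eq:haar}
\EH|\ip\eta\Psi|^{2j}=\kappa_j\,j!\,|\eta|^{2j},\qquad
\kappa_j=\prod_{l=0}^{j-1}\Big(1+\frac lN\Big)^{-1}\in\Big[1-\frac{j^2}{N},\,1\Big].
\end{equation}

\subsection{Output statistics of random circuits}

Sen and Hunter-Jones~\cite{SHJ} proved that one output probability of a brickwork circuit of depth $O(n^{2a+1}\log n)$ is within $O(n^{-a})$ of its Haar law in total variation. They remark that their method does not appear to give exponentially small error at polynomial depth, and they conjecture that their bound is not tight.

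Hung~\cite{Hung} showed that a general strong $k$-design fixes the law of one probability only to accuracy of order $k^{-1/2}$, for $k\le N$. The accuracy becomes $2^{-\Omega(k)}$, up to the design error, if the ensemble is invariant under all unitaries on a block of $\log k+O(1)$ qubits. The one- and two-qubit gates considered here do not provide this invariance. The same work bounds the variance of the output entropy by an inverse power of $k$, again up to the design error. Nietner et al.~\cite{Nietner} proved that typical brickwork outputs are a constant TVD away from any fixed distribution, and derived lower bounds for learning from statistical queries.

\section{Concentration of loss functions}\label{sec:main}

We first define the circuits, then describe the joint law of their outputs, and finally apply it to losses. Table~\ref{tab:summary} gives an overview. Statements about the two circuit families are for sufficiently large $n$.

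\begin{table}[h]
\begin{tabular}{|l|c|c|c|}\hline
 & Refs.~\cite{HBP,SHJ,Hung} & Dense IQP & Brickwork, depth $C_Kn^2$\\ \hline
Outputs controlled in total variation & one & $\Omega(n)$ jointly & $\Omega(n)$ jointly\\ \hline
Distance to the Haar law & $1/\mathrm{poly}(n)$, brickwork & $e^{-\Theta(n)}$ & $\le 2^{-Kn}$\\ \hline
Variance of the entropy & $1/\mathrm{poly}(n)$, brickwork & $e^{-\Omega(n)}$ & $O(2^{-n})$\\ \hline
Variance of the TVD loss & $O(2^{-n})$, if pseudo-independent & $e^{-\Omega(n)}$ & $O(2^{-n})$\\ \hline
\end{tabular}
\caption{Earlier bounds and the bounds proved here. The constant $K$ is arbitrary. Our bounds on the TVD loss hold for every target.}
\label{tab:summary}
\end{table}

\subsection{Two families of circuits}

\begin{definition}[Dense IQP circuits]
A dense IQP circuit is
\begin{equation}
U=U_0\exp\Big(i\sum_{j}\theta_{0j}X_j+i\sum_{1\le j<l\le n}\theta_{jl}X_jX_l\Big),
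\end{equation}
with independent angles uniform on $[0,2\pi)$. The unitary $U_0$ is diagonal in the $X$ basis and independent of these angles.
\end{definition}

The choice $U_0=I$ is the family simulated in Ref.~\cite{HBP}. Other choices allow further generators of any weight.

\begin{definition}[Brickwork circuits]
A brickwork circuit of depth $D$ consists of $D$ rounds on a line of $n$ qubits. Each round applies independent Haar-random $SU(4)$ gates to the pairs $(2j-1,2j)$ and then to the pairs $(2j,2j+1)$.
\end{definition}

\subsection{Pseudo-independence of circuit outputs}

We use only two properties of these families. Call $\eta\in\CC^N$ \emph{thin} if there is a set of at most $n/2$ bit positions on which the strings in the support of $\eta$ have pairwise different restrictions.

\begin{definition}[Matched ensembles]\label{def:matched}
Let $k\geq1$ be an integer. An ensemble is $k$-matched if
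\begin{enumerate}
\item[(i)] the law of $\Psi$ is invariant under $e^{i\theta X_j}$ for every qubit $j$ and every real $\theta$;
\item[(ii)] for every thin $\eta$ and every $1\le j\le k$,
\begin{equation}
\Big|\E|\ip\eta\Psi|^{2j}-\EH|\ip\eta\Psi|^{2j}\Big|\le e^{-k}j!\,|\eta|^{2j}.
\end{equation}
\end{enumerate}
\end{definition}

Moments determine the characteristic function of the amplitudes at low frequencies. The rotations make the law smooth, which suppresses high frequencies. The next result combines the two effects.

\begin{proposition}[From moments to joint laws]\label{prop:transfer}
There is an absolute constant $C_0\ge32$ with the following property. For every $k$-matched ensemble, every $1\le m\le n/66$ and all distinct $x_1,\dots,x_m$, the law $\nu$ of $(\Psi_{x_1},\dots,\Psi_{x_m})$ and its Haar counterpart $\nu_H$ satisfy
\begin{equation}
\TV(\nu,\nu_H)\le\Big(\frac{C_0m}{k}\Big)^{m}.
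\end{equation}
\end{proposition}

A split into frequency ranges is also used in Ref.~\cite{SHJ}, and smoothing by an invariance in Ref.~\cite{Hung}. Our new step is to rotate $32m$ qubits by small angles and to continue the amplitudes to complex angles. For all but an exponentially small fraction of states, the resulting map is nearly linear and nondegenerate. A contour deformation then gives decay at all the frequencies that moments cannot reach. The proof is in Appendix~\ref{app:transfer}.

\begin{proposition}[Both families are matched]\label{prop:matched}
For $n\ge2000$, dense IQP circuits are $\lfloor n/2000\rfloor$-matched. Brickwork circuits of depth $D\ge Cnk$ are $k$-matched.
\end{proposition}

The brickwork case follows directly from the spectral gap of Baer and Haah~\cite{BH}. For IQP circuits, the $k$-th moment counts pairs of sign matrices with the same Gram matrix. This is the local permutation check problem of Nakata et al.~\cite{Nakata}, whose estimate is effective for $k=O(\sqrt n)$. Exponential concentration needs $k$ linear in $n$, which we reach in Appendix~\ref{app:moments}.

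\begin{theorem}[Circuit outputs are locally pseudo-independent]\label{thm:joint}
Let $\nu$ be the joint law of $m$ distinct amplitudes.
\begin{enumerate}
\item[(a)] For dense IQP circuits and $m\le cn$, we have $\TV(\nu,\nu_H)\le e^{-cn}$.
\item[(b)] For every $K\ge1$ there is $C_K$ such that, for brickwork circuits of depth $D\ge C_Kn^2$ and $m\le n/66$, we have $\TV(\nu,\nu_H)\le2^{-Kn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Passing to a marginal cannot increase $\TV$, so we may enlarge the set of strings. For (a), apply Propositions~\ref{prop:transfer} and~\ref{prop:matched} with $k=\lfloor n/2000\rfloor$ and $m=\lfloor k/(eC_0)\rfloor$. For (b), take $m=\lfloor n/66\rfloor\ge n/132$ and $k=\lceil 2^{132K}C_0m\rceil$.
\end{proof}

The case $m=1$ of (b) is the exponentially small error at polynomial depth left open in Ref.~\cite{SHJ}.

\subsection{Loss functions}

\begin{definition}[Separable losses]
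A loss is separable with weights $w_x\ge0$ if $L(p)=\sum_x\ell_x(Np(x))$, where the $\ell_x$ are measurable and there are constants $b_x$ with
\begin{equation}
|\ell_x(y)-b_x|\le w_x\,(1+y^2+|\ln y|)\qquad\text{for all }y>0 .
\end{equation}
\end{definition}

The functions $\ell_x$ may depend on a fixed target in any way. Although $L$ has exponentially many terms, its variance involves only two outputs at a time. Theorem~\ref{thm:joint} therefore applies, and it gives our main result.

\begin{theorem}[Concentration of separable losses]\label{thm:loss}
Let $\varepsilon_n=e^{-cn}$ for dense IQP circuits. For any $K\geq1$, let $\varepsilon_n=2^{-Kn}$ for brickwork circuits of depth at least $C'_Kn^2$, with a suitable constant $C'_K$. Every separable loss satisfies
\begin{equation}\label{eq:compare}
|\E L-\EH L|\le\varepsilon_n\|w\|_1,\qquad
\big|\E(L-\EH L)^2-\Var_HL\big|\le\varepsilon_n\|w\|_1^2 .
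\end{equation}
Moreover $\Var_HL\le C\|w\|_2^2$, and hence
\begin{equation}\label{eq:main}
\Var L\le\E(L-\EH L)^2\le C\|w\|_2^2+\varepsilon_n\|w\|_1^2 .
\end{equation}
\end{theorem}

Besides Theorem~\ref{thm:joint}, the proof needs a bound on the logarithmic singularity, which again comes from the rotations. Appendix~\ref{app:loss} contains the proof and those of the consequences below. From now on, $\varepsilon_n$ is as in Theorem~\ref{thm:loss}.

\subsubsection{Bounded divergences}

For a convex function $f$, let $D_f(p\|q)=\sum_xq(x)f(p(x)/q(x))$. A term with $q(x)=0$ is read as $p(x)\lim_{t\to\infty}f(t)/t$.

\begin{corollary}[Concentration for every target]\label{cor:f}
Suppose that $|f(t)-f(0)|\le A(t+\sqrt t)$ for $t\ge0$. This holds with $A\le2$ for the TVD, the squared Hellinger distance and the Jensen--Shannon divergence. Then, for every distribution $q$,
\begin{equation}
\E\big(D_f(p\|q)-\EH D_f(p\|q)\big)^2\le CA^2(2^{-n}+\varepsilon_n).
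\end{equation}
For the TVD, the center is
\begin{equation}\label{eq:center}
\EH\TV(p,q)=\frac1N\sum_x(1-q(x))^N\ \ge\ \Big(1-\frac1N\Big)^N .
\end{equation}
If $p$ and $q$ come from two independent circuits of the same family, then $\E(\TV(p,q)-\frac12)^2\le C(2^{-n}+\varepsilon_n)$.
\end{corollary}

The value $1/2$ agrees with the numerics of Ref.~\cite{HBP}. The Shannon entropy of $p$ is separable with $w_x=1/N$, because $|y\ln y|\le1+y^2$. Its variance is thus also at most $C(2^{-n}+\varepsilon_n)$, which improves the inverse-polynomial bound of Ref.~\cite{Hung} for brickwork circuits.

\subsubsection{Log-likelihood}

The negative log-likelihood differs by a constant from $\mathrm{KL}(q\|p)=\sum_xq(x)\ln(q(x)/p(x))$. Its behavior depends on the target.

\begin{corollary}[Variance of the log-likelihood]\label{cor:kl}
For every distribution $q$,
\begin{equation}
\Big|\Var\mathrm{KL}(q\|p)-\frac{\pi^2}{6}\sum_xq(x)^2+\sum_{j\ge N}\frac1{j^2}\Big|\le2\varepsilon_n .
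\end{equation}
In particular, this variance is $e^{-\Omega(n)}$ if and only if $\sum_xq(x)^2=e^{-\Omega(n)}$.
\end{corollary}

An empirical distribution on polynomially many strings therefore gives inverse-polynomial variance. This is an exception to the expectation of Ref.~\cite{HBP} that all losses concentrate on such models. Estimating this loss from samples remains a separate obstacle~\cite{Rudolph}.

\subsubsection{Gradients}

The derivative of an IQP output probability involves two amplitudes. The joint law of four amplitudes thus controls the second moment of a gradient.

\begin{corollary}[Barren plateaus]\label{cor:grad}
Let $L$ be the TVD, the squared Hellinger distance or the Jensen--Shannon divergence between the output of a dense IQP circuit and any fixed target. For each angle $\theta_{jl}$, the derivative exists almost surely and $\E(\partial L/\partial\theta_{jl})^2\le e^{-cn}$.
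\end{corollary}

\section{Tightness}\label{sec:tight}

For brickwork circuits, the order of Eq.~\eqref{eq:main} is attained. Take $K=2$ and the uniform target in Corollary~\ref{cor:kl}. Then $\|w\|_2^2=2^{-n}$ and the variance is $(\pi^2/6-1+o(1))2^{-n}$.

For IQP circuits, the error in Theorem~\ref{thm:joint}(a) is optimal up to the constant in the exponent. Already for one amplitude, $\TV(\nu,\nu_H)\ge c\,4^{-n}$, as shown at the end of Appendix~\ref{app:loss}. Some restriction on $m$ is also necessary. If $U_0=I$ and $2m>n(n+1)/2+1$, then $\nu$ lives on a smooth image of a torus of dimension less than $2m$, so $\TV(\nu,\nu_H)=1$.

Finally, Proposition~\ref{prop:transfer} fails without the rotation invariance, by the lower bound for general designs in Ref.~\cite{Hung}.

\section{Implications for QML}\label{sec:qml}

A flat loss at a random initialization leaves room for a better initialization or a different model. When the target itself is a typical circuit output, which is the main setting of Ref.~\cite{HBP}, neither option helps an algorithm that relies on loss values.

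\begin{corollary}[No improvement over the uniform distribution]\label{cor:train}
Let the unknown target $q$ be drawn from either circuit family. An algorithm makes $T$ adaptive queries and then outputs a distribution $\hat p$. A query asks for the TVD, squared Hellinger distance or Jensen--Shannon divergence between $q$ and any chosen distribution, or for the mean under $q$ of any function with values in $[-1,1]$. For every $\tau>0$, there is an oracle that answers all queries within $\tau$ and for which
\begin{equation}
\Prob\Big(\TV(\hat p,q)<(1-1/N)^N-\tau\Big)\le\frac{C(T+1)(2^{-n}+\varepsilon_n)}{\tau^2}.
\end{equation}
\end{corollary}

By Corollary~\ref{cor:f}, the uniform distribution is typically at distance $(1-1/N)^N\approx1/e$ from $q$, up to an exponentially small error. Improving on it by a constant takes exponentially many queries, even at precision $\tau=e^{-c'n}$ for a small $c'>0$. The argument from concentration to query complexity is the standard one for statistical queries. Nietner et al.~\cite{Nietner} used it for expectation queries, with a small constant accuracy at linear depth and the threshold $1/e$ at infinite depth. Here the threshold $1/e$ holds at polynomial size, for IQP circuits as well, and with nonlinear queries. The corollary does not cover algorithms that process individual samples.

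\section{Conclusion}\label{sec:conclusion}

Pseudo-independence cannot describe the full output of a polynomial-size circuit. We have shown that it describes any $cn$ outputs of dense IQP circuits and of brickwork circuits of quadratic depth, with exponentially small error. This suffices to prove the concentration predicted in Ref.~\cite{HBP} for the circuits themselves, for non-polynomial losses and for arbitrary targets.

Our constants are not optimized, and the bounds are asymptotic. For IQP circuits we obtain variance $e^{-\Omega(n)}$ and leave open whether the TVD has variance $O(2^{-n})$. The smoothing argument needs continuous angles, so it does not cover the discrete ensembles of Ref.~\cite{BMS}. Non-separable losses, such as Wasserstein distances, are also outside Theorem~\ref{thm:loss}.

\appendix

\section{Preliminaries}\label{app:prelim}

A \emph{sign vector} has all entries in $\{\pm1\}$. The first fact goes back to Odlyzko~\cite{Odlyzko}.

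\begin{lemma}[Sign vectors in a subspace]\label{lem:cube}
An affine subspace of dimension $d$ contains at most $2^d$ sign vectors.
\end{lemma}
\begin{proof}
The projection onto a suitable set of $d$ coordinates is injective on the subspace.
\end{proof}

The next fact is a special case of the Hal\'asz-type inequality of Ferber, Jain and Zhao~\cite{FJZ}. We also take from them the idea of looking for disjoint submatrices of large rank.

\begin{lemma}[Four invertible blocks]\label{lem:blocks}
Let $B_1,\dots,B_4$ be invertible $t\times t$ matrices, and let $v_1,\dots,v_4$ be independent uniform sign vectors. Then $\Prob(\sum_bB_bv_b=y)\le(3/8)^t$ for every $y$.
\end{lemma}
\begin{proof}
Put $Y_b=B_bv_b$. Write $\operatorname{cp}(Y)=\Prob(Y=Y')$, where a prime denotes an independent copy. For independent $Y,W$, Cauchy--Schwarz gives $\Prob(Y=W)\le\sqrt{\operatorname{cp}(Y)\operatorname{cp}(W)}$. Since $B_b$ is injective, $\operatorname{cp}(Y_b-Y_b')=\operatorname{cp}(v_b-v_b')=(3/8)^t$. Hence
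\[
\operatorname{cp}(Y_1+Y_2)=\Prob(Y_1-Y_1'=Y_2'-Y_2)\le(3/8)^t,
\]
and likewise for $Y_3+Y_4$. Apply the same inequality to $Y_1+Y_2$ and $y-Y_3-Y_4$.
\end{proof}

The last fact uses a standard diagonalization by orthogonal polynomials, as in Ref.~\cite{CCL}.

\begin{lemma}[Variance in the Haar ensemble]\label{lem:haarvar}
For $N\ge4$ and square-integrable functions $g_x$,
\[
\Var_H\sum_xg_x(p(x))\le2\sum_x\Var_Hg_x(p(x)).
\]
\end{lemma}
\begin{proof}
For $x\ne x'$, define $(\mathcal Tg)(t)=\EH[g(p(x'))\mid p(x)=t]$. By exchangeability, $\mathcal T$ is a self-adjoint contraction on $L^2(\mathrm{Beta}(1,N-1))$. Given $p(x)=t$, the variable $p(x')/(1-t)$ has law $\mathrm{Beta}(1,N-2)$. Thus $\mathcal T$ maps $t^j$ to $(1-t)^j/\binom{N+j-2}{j}$. The orthogonal polynomials therefore form an eigenbasis, with eigenvalues $(-1)^j/\binom{N+j-2}{j}$. On functions of mean zero, $\mathcal T$ has norm $1/(N-1)$.

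With $\sigma_x^2=\Var_Hg_x(p(x))$, the variance of the sum is at most $\sum_x\sigma_x^2+\frac1{N-1}\sum_{x\ne x'}\sigma_x\sigma_{x'}\le2\sum_x\sigma_x^2$.
\end{proof}

\section{From moments to joint laws}\label{app:transfer}

This appendix proves Proposition~\ref{prop:transfer}. Set
\[
M=32m,\qquad B=(k/M)^{1/8}.
\]
The claim is trivial for $k<M$, so we assume $B\ge1$. No constant below depends on $B$. The Haar ensemble is itself $k$-matched, so each lemma applies to it too.

There is a set $S$ of at most $m-1$ positions on which $x_1,\dots,x_m$ have different restrictions. Indeed, as long as two restrictions agree, adding a position that separates them increases the number of different restrictions. Fix a set $P$ of $M$ further positions, so that $|S\cup P|\le33m\le n/2$. Consider the strings that agree with one of $x_1,\dots,x_m$ outside $P$. They have different restrictions to $S\cup P$, so every vector supported on them is thin.

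For $\theta\in\CC^P$, write $\theta\cdot X=\sum_{j\in P}\theta_jX_j$. For $\xi\in\CC^m$, put $\tilde\xi=\sum_a\xi_a|x_a\rangle$. Define the entire functions
\begin{equation}
f(\theta)=\big((e^{i\theta\cdot X}\Psi)_{x_a}\big)_{a=1}^m,\qquad
F_\xi(\theta)=\tfrac12\Big(\ip{\xi}{f(\theta)}+\overline{\ip{\xi}{f(\bar\theta)}}\Big).
\end{equation}
For real $\theta$ we have $F_\xi(\theta)=\Re\ip\xi{f(\theta)}$. The gradient $g_\xi=\nabla F_\xi(0)\in\R^M$ is real-linear in $\xi$.

\subsection{Low frequencies}

\begin{lemma}\label{lem:low}
Let $\Phi(\eta)=\E e^{i\Re\ip\eta\Psi}$. If $\eta$ is thin and $|\eta|^2\le k$, then $|\Phi(\eta)-\Phi_H(\eta)|\le4e^{-k/3}\le(C/B)^M$.
\end{lemma}
\begin{proof}
Let $Y=\Re\ip\eta\Psi$. The uniform global phase gives $\Phi(\eta)=\E\cos Y$ and
\[
\frac{\E Y^{2j}}{(2j)!}=\frac{\E|\ip\eta\Psi|^{2j}}{4^j\,j!^2}.
\]
Expand the cosine to degree $2k-2$. The remainder is at most $Y^{2k}/(2k)!$ in absolute value. By Definition~\ref{def:matched} and Eq.~\eqref{eq:haar}, the difference between the ensembles is at most
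\[
e^{-k}e^{|\eta|^2/4}+3\,\frac{(|\eta|^2/4)^k}{k!}\le e^{-3k/4}+3(e/4)^k\le4e^{-k/3}.
\]
Finally, $e^{-k/3}=(e^{-B^8/3})^M$.
\end{proof}

\subsection{Typical states}

\begin{lemma}\label{lem:good}
Let $\mathcal G$ be the event that
\begin{equation}\label{eq:good}
\sup_{\theta\in\CC^P,\,|\theta|\le1}|f(\theta)|\le B\sqrt M
\qquad\text{and}\qquad
\min_{|\xi|=1}|g_\xi|\ge\frac{\sqrt M}{B}.
\end{equation}
Then $\Prob(\mathcal G^c)\le(C/\sqrt B)^M$.
\end{lemma}
\begin{proof}
\emph{The supremum.} For a unit vector $\xi$, we have $\ip\xi{f(\theta)}=\ip{\eta}\Psi$ with the thin vector $\eta=e^{-i\bar\theta\cdot X}\tilde\xi$. The vectors $e^{-i\bar\theta\cdot X}|x_a\rangle$ have disjoint supports, so
\[
|\eta|^2=\prod_{j\in P}\big(|\cos\theta_j|^2+|\sin\theta_j|^2\big)=\prod_{j\in P}\cosh(2\Im\theta_j)\le e^{2|\theta|^2}.
\]
The average of $|\ip\xi f|^{2M}$ over the unit sphere of $\CC^m$ is $|f|^{2M}/\binom{M+m-1}{M}$. Since $M\le k$, it follows for $|\theta|\le2$ that
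\[
\E|f(\theta)|^{2M}\le4^M\cdot2\,M!\,e^{8M}\le(CM)^M .
\]
The function $|f|^{2M}$ is subharmonic on $\R^{2M}$. Its supremum over the unit ball is thus at most $2^{2M}$ times its average over the ball of radius $2$. By Markov's inequality, the first condition in Eq.~\eqref{eq:good} fails with probability at most $(C/B^2)^M$.

\emph{One gradient.} Fix a unit vector $\xi$. For $b\in\R^P$, we have $b\cdot g_\xi=\Re\ip{\eta_b}\Psi$ with the thin vector $\eta_b=-i\sum_jb_jX_j\tilde\xi$. The vectors $X_j\tilde\xi$, $j\in P$, are orthonormal, so $|\eta_b|=|b|$. Let $b$ have independent centered Gaussian entries of variance $B^2$. Then
\[
\E e^{-B^2|g_\xi|^2/2}=\E_b\Phi(\eta_b),\qquad
\Prob(|b|^2>k)\le2^{M/2}e^{-k/(4B^2)}\le(C/B)^M .
\]
By Lemma~\ref{lem:low}, the first quantity differs from its Haar value by at most $(C/B)^M$.

In the Haar ensemble, $g_\xi$ consists of $M$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\R^{2N}$. Its density is
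\[
\frac{\Gamma(N)}{\Gamma(N-M/2)\,(\pi N)^{M/2}}\Big(1-\frac{|g|^2}{N}\Big)_+^{N-M/2-1}\le\pi^{-M/2}.
\]
Hence $\EH e^{-B^2|g_\xi|^2/2}\le(\sqrt2/B)^M$, and therefore
\[
\Prob\big(|g_\xi|\le2\sqrt M/B\big)\le e^{2M}\,\E e^{-B^2|g_\xi|^2/2}\le(C/B)^M .
\]

\emph{All gradients.} The unit sphere of $\CC^m$ has a $B^{-2}$-net with at most $(3B^2)^{2m}=(3B^2)^{M/16}$ points. Outside an event of probability $(C/\sqrt B)^M$, the first condition in Eq.~\eqref{eq:good} holds and $|g_\xi|\ge2\sqrt M/B$ on the net. Cauchy's estimate and the first condition give $|g_\zeta|\le B\sqrt M|\zeta|$ for all $\zeta\in\CC^m$. By linearity, $|g_\xi|\ge2\sqrt M/B-\sqrt M/B$ on the whole sphere.
\end{proof}

\subsection{High frequencies}

Let $\delta=1/(16B^2)$. Let $\Theta\in\R^P$ be independent of $\Psi$, with density proportional to $(\delta^2-|\theta|^2)_+^M$.

\begin{lemma}\label{lem:high}
For every $\Psi$ in $\mathcal G$, every unit vector $\xi$ and every $\lambda>0$,
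\[
\big|\E_\Theta\,e^{i\lambda F_\xi(\Theta)}\big|\le\Big(\frac{CB^3\sqrt M}{\lambda}\Big)^M .
\]
\end{lemma}
\begin{proof}
Write $F=F_\xi$ and $v=g_\xi/|g_\xi|$. We have $|F|\le B\sqrt M$ on the complex unit ball, so Cauchy's estimate gives $|\partial_vF|\le2B\sqrt M$ for $|\theta|\le1/2$. On that smaller ball, the Schwarz lemma gives $|\partial_vF(\theta)-\partial_vF(0)|\le8B\sqrt M|\theta|$. Since $\partial_vF(0)=|g_\xi|\ge\sqrt M/B$,
\begin{equation}\label{eq:slope}
\Re\partial_vF(\theta)\ge\beta:=\frac{\sqrt M}{2B}\qquad\text{for all complex }|\theta|\le\delta .
\end{equation}

Fix a real vector $y\perp v$ with $|y|<\delta$, and put $\rho=\sqrt{\delta^2-|y|^2}$. For complex $z$ we have $|y+zv|^2=|y|^2+|z|^2$. The function $F$ is real at real points. Integrating Eq.~\eqref{eq:slope} along a vertical segment therefore gives
\[
\Im F(y+zv)\ge\beta\Im z\qquad\text{for }|z|\le\rho,\ \Im z\ge0 .
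\]
Deform the segment $[-\rho,\rho]$ into the upper semicircle, on which $|\rho^2-z^2|=2\rho\Im z$. This yields
\[
\Big|\int_{-\rho}^{\rho}e^{i\lambda F(y+zv)}(\rho^2-z^2)^M\,dz\Big|
\le\pi\rho\,\sup_{t\ge0}\,(2\delta t)^Me^{-\lambda\beta t}
\le\pi\rho\Big(\frac{\delta M}{\lambda\beta}\Big)^M .
\]
Now integrate over $y$. The integral of $2\rho$ is the volume $V_\delta$ of the real ball of radius $\delta$. The normalizing integral of the density is at least $(3\delta^2/4)^M2^{-M}V_\delta$, as one sees by restricting it to $|\theta|\le\delta/2$. The quotient is at most $\frac\pi2\big(8M/(3\delta\lambda\beta)\big)^M$, and $M/(\delta\beta)=32B^3\sqrt M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}

By rotation invariance, $f(\Theta)$ has law $\nu$. Define the subprobability measure
\[
\nu'(A)=\Prob\big(f(\Theta)\in A,\ \Psi\in\mathcal G\big),
\]
and define $\nu_H'$ in the same way. By Lemma~\ref{lem:good}, the positive measures $\nu-\nu'$ and $\nu_H-\nu_H'$ have mass at most $(C/\sqrt B)^M$. The signed measure $\sigma=\nu'-\nu'_H$ is supported in the ball of radius $B\sqrt M\le\sqrt k$ in $\CC^m\cong\R^{2m}$.

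Let $\hat\sigma(\xi)=\int e^{i\Re\ip\xi z}d\sigma(z)$. For $|\xi|\le\sqrt k$, use Lemma~\ref{lem:low} with $\eta=\tilde\xi$ and the bound on the discarded mass. For $|\xi|>\sqrt k=B^4\sqrt M$, apply Lemma~\ref{lem:high} to each ensemble. Together these give
\[
|\hat\sigma(\xi)|\le(C/\sqrt B)^M\min\big\{1,(\sqrt k/|\xi|)^M\big\}.
\]
Let $V=(\pi k)^m/m!$ be the volume of the ball of radius $\sqrt k$. The square of the minimum has integral $V(1+\frac{m}{M-m})\le2V$. Thus $\sigma$ has a square-integrable density. By Cauchy--Schwarz and Plancherel's theorem,
\[
\|\sigma\|_1\le\sqrt V\,(2\pi)^{-m}\sqrt{2V}\,(C/\sqrt B)^M\le\frac{k^m}{m!}\,(C/\sqrt B)^M .
\]
Since $k^m/m!=B^{8m}M^m/m!\le B^{M/4}e^M$, restoring the discarded mass gives
\[
\TV(\nu,\nu_H)\le(CB^{-1/4})^M=\Big(\frac{32\,C^{32}m}{k}\Big)^m .
\]
This proves the proposition. \qed

\section{Moments of the circuit families}\label{app:moments}

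\subsection{Dense IQP circuits}

We say that $\lambda\in\R^k$ \emph{accepts} $v$ if $\lambda\cdot v\in\{\pm1\}$. The next lemma shows that a large family of vectors contains a short list that rarely accepts a random sign vector.

\begin{lemma}[Short certificates]\label{lem:certificate}
Let $\Lambda\subset\R^k$ have at most $2^d$ points in every linear subspace of dimension $d$. Suppose that some element of $\Lambda$ has at least two nonzero entries. Then there are $h\ge1$ and a list of $h$ elements of $\Lambda$ such that $|\Lambda|\le2k\,32^h$, and a uniform sign vector is accepted by the whole list with probability at most $e^{-h/18}$.
\end{lemma}
\begin{proof}
Let $t\ge0$ be maximal with the following property. There are $\lambda_1,\dots,\lambda_t\in\Lambda$ and disjoint sets $I_1,\dots,I_4$ of $t$ coordinates each, such that the matrix with rows $\lambda_1,\dots,\lambda_t$ is invertible on each $I_b$. Let $E$ be the span of these rows and $I=\bigcup_bI_b$.

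Take any $\lambda\in\Lambda$, and let $\rho_b\in\lambda+E$ be the vector that vanishes on $I_b$. Suppose that all four $\rho_b$ had at least four nonzero entries outside $I$. We could then choose distinct $j_1,\dots,j_4\notin I$ with $\rho_b(j_b)\ne0$. After adding the row $\lambda$, the matrix would be invertible on every $I_b\cup\{j_b\}$, contradicting maximality. Hence we can fix a decomposition
\[
\lambda=e(\lambda)+\sigma(\lambda),\qquad e(\lambda)\in E,
\]
in which $\sigma(\lambda)$ has at most three nonzero entries outside $I$.

Put $J_0=I$. If some $\lambda\in\Lambda$ is such that $\sigma(\lambda)$ has at least two nonzero entries outside $J_{b-1}$, call it $\lambda'_b$ and set $J_b=J_{b-1}\cup\operatorname{supp}\sigma(\lambda'_b)$. This process stops after some number $u\ge0$ of steps, with $|J_u|\le4t+3u$. Our list is $\lambda_1,\dots,\lambda_t,\lambda_1',\dots,\lambda_u'$, and $h=t+u$.

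Every $\sigma(\lambda)$ has at most one nonzero entry outside $J_u$. So $\Lambda$ is covered by the $k$ subspaces $E+\R^{J_u}+\R e_j$, where $e_j$ is a standard basis vector. Each has dimension at most $5h+1$, which gives $|\Lambda|\le2k\,32^h$. If $h$ were zero, every element of $\Lambda$ would have at most one nonzero entry. Thus $h\ge1$.

Let $\gamma$ be the probability that the whole list accepts a uniform sign vector $v$. Acceptance forces $y=(\lambda_a\cdot v)_{a\le t}$ to be one of $2^t$ sign vectors. Conditioning on the coordinates outside $I$ and using Lemma~\ref{lem:blocks}, we find
\begin{equation}\label{eq:gamma1}
\gamma\le2^t(3/8)^t=(3/4)^t .
\end{equation}
For a second bound, fix one of these $2^t$ vectors $y$. It determines each $e(\lambda_b')\cdot v$. Acceptance with this $y$ therefore implies, for all $b$, that $\sigma(\lambda'_b)\cdot v$ lies in a two-point set $A_b(y)$. We bound the unconditional probability of these $u$ events. The $b$-th event depends only on the coordinates in $J_b$. Given the coordinates in $J_{b-1}$, it has probability at most $3/4$, because a combination of two independent signs with nonzero coefficients takes at least three values. Summing over $y$,
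\begin{equation}\label{eq:gamma2}
\gamma\le2^t(3/4)^u .
\end{equation}
Multiply the fourth power of Eq.~\eqref{eq:gamma1} by Eq.~\eqref{eq:gamma2}. Since $2(3/4)^4<3/4$, we obtain $\gamma\le(3/4)^{h/5}\le e^{-h/18}$.
\end{proof}

\begin{lemma}[Moments up to linear order]\label{lem:iqp}
For dense IQP circuits, every thin unit vector $\eta$ and every $1\le k\le n/2000$,
\[
\big|\E|\ip\eta\Psi|^{2k}-k!\big|\le e^{-n/50}\,k! .
\]
\end{lemma}
\begin{proof}
\emph{Reduction to counting.} Condition on $U_0$. Label the $X$ eigenbasis by sign vectors $s=(s_0,s_1,\dots,s_n)$ with $s_0=1$, and let $e^{i\omega(s)}$ be the eigenvalues of $U_0$. Up to the global phase,
\[
\ip\eta\Psi=\sum_sa_s\exp\Big(i\sum_{0\le j<l\le n}\theta_{jl}s_js_l\Big),\qquad
a_s=\frac{e^{i\omega(s)}}{\sqrt N}\sum_x\bar\eta_x\prod_{j=1}^ns_j^{x_j}.
\]
Let $S$ be a set of positions showing that $\eta$ is thin. Put $R=\{1,\dots,n\}\setminus S$ and $r=|R|\ge n/2$. Summing $|a_s|^2$ over the signs in $S$ cancels every cross term $x\ne x'$. Hence $\mu(s)=|a_s|^2$ is a probability distribution whose marginal on $R$ is uniform.

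Write a $k$-tuple of labels as the rows of a $k\times(n+1)$ matrix $Z$, and let $a_Z$ be the product of the corresponding coefficients. Call $Z$ and $W$ equivalent if $Z^TZ=W^TW$. The diagonals of these Gram matrices always agree, so averaging over the angles gives
\begin{equation}\label{eq:classes}
\E|\ip\eta\Psi|^{2k}=\sum_{\text{classes }\mathcal C}\Big|\sum_{Z\in\mathcal C}a_Z\Big|^2 .
\end{equation}
Call a class \emph{simple} if it consists exactly of the $k!$ row orderings of a matrix with distinct rows. A simple class contributes $k!\,\mu^{\otimes k}(\mathcal C)$. Any class contributes between $0$ and $|\mathcal C|\,\mu^{\otimes k}(\mathcal C)$. Writing $\mathcal C(Z)$ for the class of $Z$, we get
\begin{equation}\label{eq:error}
\big|\E|\ip\eta\Psi|^{2k}-k!\big|\le\E_{Z\sim\mu^{\otimes k}}\Big[\max\{k!,|\mathcal C(Z)|\}\;\mathbf 1\{\mathcal C(Z)\text{ is not simple}\}\Big].
\end{equation}
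Under $\mu^{\otimes k}$, the columns $v_j$ of $Z$ with $j\in R$ are independent uniform sign vectors. Denote the submatrix they form by $Z_R$.

\emph{Size of a class.} For each $Q\subset R$ with $|Q|=k$, construct a basis of $\R^k$ by a fixed rule that reads only the columns in $Q$. Take a maximal independent family of these columns and complete it with vectors of the form $2e_a$. Let $\Lambda_Q^0$ be the set of the $2^k$ vectors that accept every basis vector. It is an invertible linear image of $\{\pm1\}^k$. By Lemma~\ref{lem:cube}, it has at most $2^d$ points in any subspace of dimension $d$. Put
\[
\Lambda_Q=\{\lambda\in\Lambda_Q^0:\ \lambda\text{ accepts }v_j\text{ for all }j\in R\}.
\]

Given $Z$, let $d$ be the rank of $Z_R$, and choose $Q$ whose columns span the column space of $Z_R$. Every sign vector in the row space of $Z_R$ equals $\lambda^TZ_R$ for exactly $2^{k-d}$ elements $\lambda\in\Lambda_Q$, since the signs on the completing vectors are free. By Lemma~\ref{lem:cube}, it has at most $2^{k-d}$ extensions to a sign vector in the row space of $Z$. So the row space of $Z$ contains at most $|\Lambda_Q|$ sign vectors. In particular, $\Lambda_Q$ is not empty. Equivalent matrices have the same row space, and therefore
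\begin{equation}\label{eq:classsize}
|\mathcal C(Z)|\le|\Lambda_Q|^k .
\end{equation}

Suppose that no element of $\Lambda_Q$ has two or more nonzero entries. Then all its elements have the form $\pm e_a$. Such a vector accepts no completing vector, so $d=k$. It follows that whenever $\lambda^TZ$ is a sign vector, $\lambda$ lies in $\Lambda_Q$. The only sign vectors in the row space of $Z$ are thus its rows and their negatives. An equivalent matrix has rank $k$ and rows that start with $+1$, so it is a row permutation of $Z$. Hence $\mathcal C(Z)$ is simple.

\emph{Union bound.} Let $\mathcal B_h$ be the following event. For some $Q$, there is a list of $h$ elements of $\Lambda_Q^0$ that accepts all $v_j$ with $j\in R\setminus Q$, although it accepts a uniform sign vector with probability at most $e^{-h/18}$. The set $\Lambda_Q^0$ is independent of the columns in $R\setminus Q$, so
\[
\Prob(\mathcal B_h)\le\binom rk2^{kh}e^{-h(r-k)/18}.
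\]
If $\mathcal C(Z)$ is not simple, Lemma~\ref{lem:certificate} applies to $\Lambda_Q$. With Eq.~\eqref{eq:classsize}, it gives some $h\ge1$ for which $\mathcal B_h$ occurs and $\max\{k!,|\mathcal C(Z)|\}\le(2k\,32^h)^k$. The right side of Eq.~\eqref{eq:error}, divided by $k!$, is thus at most
\[
\frac{(2k)^k}{k!}\binom rk\sum_{h\ge1}\big(64^ke^{-(r-k)/18}\big)^h .
\]
We have $1\le k\le r/1000$. The prefactor is at most $(2e^2r/k)^k\le(2000e^2)^{r/1000}\le e^{0.01r}$. The ratio of the geometric series is at most $e^{-0.051r}$. The total is at most $2e^{-0.041r}\le e^{-r/25}\le e^{-n/50}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matched} for IQP circuits]
The rotation $e^{i\theta X_j}$ shifts the uniform angle $\theta_{0j}$, which gives (i). For $j\le k=\lfloor n/2000\rfloor$, Lemma~\ref{lem:iqp} and Eq.~\eqref{eq:haar} give (ii), because $e^{-n/50}+k^2/N\le e^{-k}$.
\end{proof}

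\subsection{Brickwork circuits}

We use the following theorem of Baer and Haah~\cite{BH}. Let $T_j$ be the average of $U^{\otimes j}\otimes\bar U^{\otimes j}$ over one brickwork round, and let $\Pi_j$ be its average over the Haar measure on $SU(2^n)$. There is an absolute constant $\Delta>0$ such that $\|T_j-\Pi_j\|\le1-\Delta$ in operator norm, for all $n$ and $j$.\footnote{For brickwork on a ring with $n$ even, the earlier bound $\Delta=\Omega(\log^{-7}j)$ for $2\le j\le\Theta(2^{2n/5})$ of Ref.~\cite[Corollary~1.6]{Chen} gives our theorems in the same way, at depth $O(n^2\log^7n)$.}

\begin{proof}[Proof of Proposition~\ref{prop:matched} for brickwork circuits]
A rotation of qubit $j$ can be absorbed into the last gate that acts on this qubit, which gives (i). For a unit vector $\eta$, the quantity $N^{-j}\E|\ip\eta\Psi|^{2j}$ is a matrix element of $T_j^D$ between unit vectors. Since $T_j^D-\Pi_j=(T_j-\Pi_j)^D$, the error in (ii) is at most $N^ke^{-\Delta D}$. This is at most $e^{-k}$ for $D\ge(n+1)k/\Delta$.
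\end{proof}

\section{Loss function concentration}\label{app:loss}

Throughout this appendix, the circuit ensemble is $k$-matched with $k\ge8$. Thus $\E|\Psi_x|^{16}\le C$, and the same holds in the Haar ensemble. Let $d_n$ be the largest value of $\TV(\nu,\nu_H)$ over sets of four strings. For a real function $h$ of at most four amplitudes, Cauchy--Schwarz with respect to $|\nu-\nu_H|\le\nu+\nu_H$ gives
\begin{equation}\label{eq:cs}
|\E h-\EH h|\le\sqrt{2d_n}\,\big(\E h^2+\EH h^2\big)^{1/2}.
\end{equation}

\begin{lemma}[Logarithmic moments]\label{lem:log}
If the law of $\Psi$ is invariant under all single-qubit $X$ rotations, then $\E\big(\max\{0,-\ln|\Psi_x|\}\big)^4\le Cn^4$. In particular, $p(x)>0$ almost surely.
\end{lemma}
\begin{proof}
Apply independent uniform rotations $e^{i\theta_jX_j}$ to all qubits, and condition on the state before the rotations. Expanding in the $X$ eigenbasis shows that the new $|\Psi_x|$ equals $|Q(z_1,\dots,z_n)|$ with $z_j=e^{2i\theta_j}$. The polynomial $Q$ has degree at most one in each variable, and the squared moduli of its coefficients sum to one. Fix a coefficient of modulus at least $N^{-1/2}$.

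For $|z|=1$, and with the convention $\arg0=0$,
\[
|a+zb|\ge\max\{|a|,|b|\}\,|\sin(\arg z+\arg b-\arg a)| .
\]
Use this for $z_n,z_{n-1},\dots,z_1$ in turn, each time keeping the part that contains the fixed coefficient. We obtain $|Q|\ge N^{-1/2}\prod_j|\sin\beta_j|$. Each $\beta_j$ is $\arg z_j$ plus a function of $z_1,\dots,z_{j-1}$, so it is uniform modulo $2\pi$. Since $\ln|\sin\beta_j|$ has a finite fourth moment, Minkowski's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
In the Haar ensemble, $y=Np(x)$ has density $\frac{N-1}{N}(1-y/N)_+^{N-2}\le e^{-y/2}$. Hence $\EH(\ell_x-b_x)^2\le Cw_x^2$, and Lemma~\ref{lem:haarvar} gives $\Var_HL\le C\|w\|_2^2$.

Let $h_x=\ell_x(Np(x))-\EH\ell_x(Np(x))$. By the moment bound and Lemma~\ref{lem:log}, its $L^4$ norm is at most $Cnw_x$ in both ensembles. Equation~\eqref{eq:cs} now gives
\[
|\E h_x|\le Cn\sqrt{d_n}\,w_x,\qquad
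|\E h_xh_{x'}-\EH h_xh_{x'}|\le Cn^2\sqrt{d_n}\,w_xw_{x'} .
\]
Summing over $x$ and $x'$ proves Eq.~\eqref{eq:compare} with error $Cn^2\sqrt{d_n}$. For IQP circuits this is at most $e^{-cn}$ by Theorem~\ref{thm:joint}(a). For brickwork circuits it is at most $2^{-Kn}$ by Theorem~\ref{thm:joint}(b), used with $2K+1$ in place of $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:f}]
Take $b_x=q(x)f(0)$ and
\begin{equation}\label{eq:weights}
w_x=A\big(1/N+\sqrt{q(x)/N}\big).
\end{equation}
These weights are admissible because $y$ and $\sqrt y$ are at most $1+y^2$. They satisfy $\|w\|_1\le2A$ and $\|w\|_2^2\le4A^2/N$, so Eq.~\eqref{eq:main} gives the first claim. For the three examples, $f(t)-f(0)$ equals
\[
\tfrac12(|t-1|-1),\qquad t-2\sqrt t,\qquad\tfrac12\big(t\ln2-t\ln(1+1/t)-\ln(1+t)\big).
\]
The growth condition follows, using $\ln(1+u)\le\sqrt u$ in the last case.

Next, $\TV(p,q)=\sum_x(p(x)-q(x))_+$ and $\Prob_H(p(x)>t)=(1-t)^{N-1}$. Integrating over $t\ge q(x)$ gives the identity in Eq.~\eqref{eq:center}, and convexity gives the inequality.

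For two independent circuits, first condition on $q$. The center $N^{-1}\sum_x(1-q(x))^N$ is a separable function of $q$ with weights $1/N$. Its Haar mean is $(N-1)/(2N-1)$. A second application of Eq.~\eqref{eq:main} proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
The loss is separable with $w_x=q(x)$. By Eq.~\eqref{eq:compare}, its variance is within $2\varepsilon_n$ of the Haar variance. In the Haar ensemble, $p(x)=Y_x/Y$ with independent exponential variables $Y_x$, and $Y=\sum_xY_x$ is independent of $p$. Taking variances in
\[
\sum_xq(x)\ln Y_x=\sum_xq(x)\ln p(x)+\ln Y
\]
gives the result, since $\Var\ln Y_x=\pi^2/6$ and $\Var\ln Y=\sum_{j\ge N}j^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grad}]
In the three cases, $\ell_x$ is differentiable on $(0,\infty)$ except possibly at one point. Moreover $|\ell_x'(y)|\le w_x(1+y^{-1/2})$, with the weights of Eq.~\eqref{eq:weights} and $A=2$. For fixed $U_0$, the quantity $Np(x)$ is a trigonometric polynomial in the angles. It is not constant, by Lemma~\ref{lem:iqp} with $k=1,2$. Its level sets are thus null, and the derivative of $L$ exists almost surely.

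Let $z\neq0$ be the indicator string of the qubits on which the generator of $\theta_{jl}$ acts. All gates commute, so $\partial\Psi_x/\partial\theta_{jl}=i\Psi_{x\oplus z}$. Hence
\[
\frac{\partial L}{\partial\theta_{jl}}=\sum_xG_x,\qquad
G_x=-2\,\ell_x'(|\Psi_x|^2)\,\Im\big(\overline{\Psi_x}\,\Psi_{x\oplus z}\big).
\]
We have $|G_x|\le2w_x(1+|\Psi_x|)|\Psi_{x\oplus z}|$, so $G_x$ has $L^4$ norm at most $Cw_x$ in both ensembles. The Haar law is invariant under a sign change of the single amplitude $\Psi_x$. Therefore $\EH G_xG_{x'}=0$ unless $x'\in\{x,x\oplus z\}$. Applying Eq.~\eqref{eq:cs} to each product $G_xG_{x'}$,
\[
\E\Big(\sum_xG_x\Big)^2\le C\|w\|_2^2+C\sqrt{d_n}\,\|w\|_1^2\le e^{-cn}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
The three divergences are symmetric, and the mean of a bounded function is separable with weights $1/N$. By Corollary~\ref{cor:f} and Theorem~\ref{thm:loss}, every fixed query $L$ satisfies $\E(L(q)-\EH L)^2\le C(2^{-n}+\varepsilon_n)$. Let the oracle answer $\EH L$ whenever this is within $\tau$ of $L(q)$, and $L(q)$ otherwise.

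Fix the internal randomness of the algorithm, and run it with the answer $\EH L$ to each query. This defines $T$ queries and an output $p_0$ that do not depend on $q$. Add $\TV(p_0,q)$ as one more query. By Markov's inequality and a union bound, all $T+1$ values are within $\tau$ of their Haar means, except with probability $C(T+1)(2^{-n}+\varepsilon_n)/\tau^2$. When they are, the actual run also outputs $p_0$, and Eq.~\eqref{eq:center} gives $\TV(p_0,q)\ge(1-1/N)^N-\tau$.
\end{proof}

\begin{proof}[Proof of the IQP lower bound in Section~\ref{sec:tight}]
For two rows $s,s'$, the Gram matrix determines $s+s'$ through its first column, and then $(s-s')(s-s')^T$. It thus determines the multiset $\{s,s'\}$. Equation~\eqref{eq:classes} gives $\E|\Psi_x|^4=2-1/N$, whereas $\EH|\Psi_x|^4=2N/(N+1)$. The difference is at least $1/(2N)$. The argument for Eq.~\eqref{eq:cs}, applied to the law of $\Psi_x$ alone and to $h=|\Psi_x|^4$, gives $\TV(\nu,\nu_H)\ge c/N^2$.
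\end{proof}

\end{document}
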